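\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\Box}
\newcommand{\Etr}{\mathsf{E}}
\newcommand{\Atr}{\mathsf{A}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Spec}{\mathit{Spec}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\red}{\mathit{red}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\down}{{\downarrow}}
\newcommand{\tup}{\bar\sigma}

\title{A Trichotomy for Universal Asynchronous HyperLTL with Several Phase Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous HyperLTL (A-HLTL) compares traces along a \emph{trajectory}, which decides when each trace advances. Model checking is undecidable for universal trace quantifiers followed by an existential trajectory. Baumeister et al.\ showed that it becomes decidable if the body combines state formulas and stutter-invariant single-trace formulas with one \emph{phase formula}, an invariant that equates propositions of different traces.

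We allow any number of phase formulas and classify all Boolean functions by which they can be combined. Trajectories are fair, the function is fixed, and the number of traces is part of the input. Two patterns in the truth table separate three cases. In the first, model checking is decidable even for pushdown systems, and it is in coNP if there are no single-trace temporal formulas. In the second, it is PSPACE-complete for finite systems and undecidable for pushdown systems. In the third, it is undecidable for finite systems, already with four traces. All positive combinations fall into the first case. On finite systems, every combination of two phase formulas is decidable and some combination of three is not.
\end{abstract}

\section{Introduction}

A hyperproperty~\cite{cs10} constrains how the executions of a system relate to each other. Information-flow policies are the standard examples: to find out whether a secret affects an output, one has to compare runs with different secrets. HyperLTL~\cite{hyperltl} makes such comparisons position by position, which is too rigid when corresponding actions take different numbers of steps.

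The logic A-HLTL of Baumeister, Coenen, Bonakdarpour, Finkbeiner and S\'anchez~\cite{ahltl} lets a formula ask for a \emph{trajectory} that aligns the traces. For example,
\[
 \forall\pi.\forall\pi'.\Etr.\ \G(a_\pi\leftrightarrow a_{\pi'})
\]
says that any two runs can be slowed down so that they always agree on channel~$a$. A conjunction of such invariants is a \emph{phase formula}. The main decidability theorem of~\cite{ahltl} concerns formulas $\forall^*\Etr.\psi$ in which $\psi$ is \emph{admissible}: a Boolean combination of state formulas, stutter-invariant single-trace formulas, and one occurrence of one phase formula. The same paper proves undecidability with a combination of four phase formulas.

Simple requirements lie between these two results. Consider a system with two output channels, and ask that any two runs agree on at least one of them:
\begin{equation}\label{eq:two}
 \forall\pi.\forall\pi'.\Etr.\ \G(a_\pi\leftrightarrow a_{\pi'})\vee\G(b_\pi\leftrightarrow b_{\pi'}).
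\end{equation}
The algorithm of~\cite{ahltl} and the later game-based methods~\cite{hyperatl,games} construct a trajectory while reading the traces. In~\eqref{eq:two}, the alignments for $a$ and for $b$ can drift arbitrarily far apart, and the right choice may become apparent arbitrarily late.

In this paper, we determine exactly which Boolean combinations of phase formulas are decidable under the prefix $\forall^*\Etr$. We call the Boolean function that combines them the \emph{skeleton}, and the condition formed by the state and single-trace formulas the \emph{guard}. The answer depends on two patterns in the truth table of the skeleton, a \emph{gap} and a \emph{double gap}. For fair trajectories, arbitrarily many traces, and any fixed skeleton that is not constantly true, we prove the following.

\begin{center}\small
\begin{tabular}{l|l|l|l}
 & \multicolumn{2}{c|}{Finite systems} & Pushdown\\
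Skeleton & state guards & all guards & systems\\\hline
no gap & coNP-complete & PSPACE-complete & decidable\\
gap, no double gap & PSPACE-complete & PSPACE-complete & undecidable\\
double gap & undecidable & undecidable & undecidable
\end{tabular}
\end{center}

The first row contains the admissible formulas and all positive combinations of phase formulas. It thus extends the decidability theorem of~\cite{ahltl} to more formulas and also to recursive programs. The first two rows together contain every combination of two phase formulas, while three suffice for the last row. We also remove the restriction to one phase formula from the second decidable fragment of~\cite{ahltl}, where systems are finite, quantifiers may alternate, and all comparisons use the same propositions.

The classification rests on one structural fact. Fix the traces, and record for each trajectory the set of phase formulas it satisfies. The resulting family of sets is closed under intersection. Such a family is described by excluded sets and by implications. Any number of exclusions can be verified by counting on each trace separately. Implications can be verified along a trajectory, and if there is no double gap, one trajectory serves for all the implications that matter.

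\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:skel} defines skeletons and states the trichotomy. Section~\ref{sec:dec} develops the decision procedures and Section~\ref{sec:undec} the matching lower bounds. Section~\ref{sec:rel} reviews related work and Section~\ref{sec:concl} concludes. The longer proofs are given in full in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $[n]$ for $\{1,\dots,n\}$. A \emph{trace} is an infinite word over $2^{\AP}$, where $\AP$ is a finite set of propositions. A \emph{Kripke structure} is an explicitly given finite graph with initial states, in which every state has a successor and is labeled by a letter. A \emph{pushdown system} has finitely many labeled control states, finitely many initial configurations, and finitely many rules, each of which changes the control state and replaces the top stack symbol by a word. In both cases, the traces of the system are the label sequences of its infinite initial runs. We regard Kripke structures as pushdown systems that do not use the stack.

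\subsubsection{A-HLTL.}
A formula has the form $Q_1\pi_1\dots Q_n\pi_n.\Etr.\psi$ or $Q_1\pi_1\dots Q_n\pi_n.\Atr.\psi$. The quantifiers $Q_i\in\{\forall,\exists\}$ range over the traces of the system, and the \emph{body} $\psi$ is an LTL formula over atoms $p_{\pi_i}$.

A \emph{trajectory} is a sequence $t(0)t(1)\cdots$ of non-empty subsets of $[n]$ in which every index occurs infinitely often. Thus all our trajectories are \emph{fair}, as in the decidability proofs of~\cite{ahltl} and in~\cite{games}. Given traces $\tup=(\sigma_1,\dots,\sigma_n)$, the atom $p_{\pi_i}$ holds at time $s$ if $p$ holds in $\sigma_i$ at position $|\{s'<s: i\in t(s')\}|$. The body is evaluated at time $0$ by the usual rules of LTL. The modality $\Etr$ requires it to hold for some trajectory, and $\Atr$ for all trajectories.

\section{Combinations of Phase Formulas}\label{sec:skel}

\subsection{Skeletons and Gaps}

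We use the building blocks of~\cite{ahltl}. A \emph{state formula} is a Boolean combination of atoms. A \emph{monadic formula} is a stutter-invariant LTL formula with one trace variable. A \emph{guard} is a Boolean combination of state and monadic formulas, and a \emph{state guard} is a state formula. The truth of a guard does not depend on the trajectory.

For $i\neq j$, the \emph{link} $(i,j,p)$ is the formula $\G(p_{\pi_i}\leftrightarrow p_{\pi_j})$. We identify it with $(j,i,p)$ and call $i$ and $j$ its \emph{ends}. A \emph{phase formula} is a finite conjunction of links. The empty conjunction is allowed; it is equivalent to a link whose proposition labels no state.

A \emph{skeleton} is a Boolean function $f(x_1,\dots,x_m)$. We identify an argument of $f$ with the set of indices of its true variables, so $f\colon 2^{[m]}\to\{0,1\}$. The problem $\MC(f)$ asks whether a given system satisfies a given formula
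\begin{equation}\label{eq:form}
 \forall\pi_1\dots\forall\pi_n.\Etr.\ \theta\rightarrow f(\psi_1,\dots,\psi_m),
\end{equation}
where $\theta$ is a guard and the $\psi_j$ are phase formulas. Only $f$ is fixed. Arbitrary Boolean combinations of state, monadic and phase formulas reduce to this form (Section~\ref{sec:classes}).

\begin{definition}
A \emph{gap} of $f$ is a chain $C\subset B\subset M$ with $f(C)=f(M)=0$ and $f(B)=1$. A \emph{double gap} consists of sets $B_1\subset M_1$ and $B_2\subset M_2$ with
\[
 f(B_1)=f(B_2)=1,\qquad f(M_1)=f(M_2)=0,
\]
and $f(X_1\cap X_2)=0$ for all $X_1\in\{B_1,M_1\}$ and $X_2\in\{B_2,M_2\}$.
\end{definition}

A double gap contains the two gaps $B_1\cap B_2\subset B_k\subset M_k$. So every skeleton falls into exactly one case of our main result.

\begin{theorem}\label{thm:main}
Let $f$ be a skeleton that is not constantly $1$.
\begin{enumerate}
\item If $f$ has no gap, then $\MC(f)$ is PSPACE-complete for Kripke structures and decidable for pushdown systems. With state guards, it is coNP-complete for both kinds of systems.
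\item If $f$ has a gap but no double gap, then $\MC(f)$ is PSPACE-complete for Kripke structures and undecidable for pushdown systems. Both statements also hold with state guards.
\item If $f$ has a double gap, then $\MC(f)$ is undecidable for Kripke structures, even with state guards and $n=4$.
\end{enumerate}
\end{theorem}

The upper bounds are Theorems~\ref{thm:count} and~\ref{thm:product}. The lower bounds are Theorems~\ref{thm:double} and~\ref{thm:lower}.

\subsection{Examples of Skeletons}\label{sec:ex}

\paragraph{Agreement on some channel.}
Formula~\eqref{eq:two} has the skeleton $x_1\vee x_2$. Like every monotone function, it has no gap.

\paragraph{Bounded leakage.}
Let $l$ be a public input and $O$ a set of public outputs. The formula
\[
 \forall\pi_1\dots\forall\pi_{k+1}.\Etr.\ \bigwedge_{i}(l_{\pi_1}\leftrightarrow l_{\pi_i})\rightarrow\bigvee_{i<j}\G\bigwedge_{p\in O}(p_{\pi_i}\leftrightarrow p_{\pi_j})
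\]
says that each initial input value leads to at most $k$ output sequences up to stuttering. Its skeleton is again a disjunction.

\paragraph{One alignment without another.}
The skeleton $x_1\wedge\neg x_2$ asks for a trajectory that aligns one channel but not another. It has the gap $\emptyset\subset\{1\}\subset\{1,2\}$ and no double gap.

\paragraph{A choice between such alignments.}
The skeleton $(x_1\vee x_2)\wedge\neg x_3$ has the double gap $B_k=\{k\}$, $M_k=\{k,3\}$. The undecidability proof of~\cite{ahltl} uses $(x_1\wedge\neg x_2)\vee(x_3\wedge\neg x_4)$, which has the double gap $\{1\}\subset\{1,2\}$, $\{3\}\subset\{3,4\}$.

\section{Model-Checking Combinations of Phase Formulas}\label{sec:dec}

We give two algorithms:
\begin{enumerate}
\item a \emph{counting} construction, which treats each trace separately and applies to skeletons without a gap; and
\item a \emph{guided product} construction, which also follows one trajectory and applies to skeletons without a double gap.
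\end{enumerate}
Both search for a \emph{counterexample} to~\eqref{eq:form}: a tuple of traces that satisfies $\theta$ and for which no trajectory satisfies $f(\psi_1,\dots,\psi_m)$. We first analyze the trajectories of a fixed tuple $\tup$.

\subsection{The Finest Trajectory}

\paragraph{Moves and switches.}
A \emph{move} of $\sigma_i$ is a step from one position to the next. The moves of each trace are linearly ordered. By fairness, a trajectory executes every move, and it does so in this order. A move is a \emph{$p$-switch} if it changes the value of $p$. The link $(i,j,p)$ \emph{pairs} the $h$-th $p$-switch of $\sigma_i$ with the $h$-th $p$-switch of $\sigma_j$, whenever both exist.

A link holds exactly if its ends agree initially and switch at the same times. Hence $t$ satisfies $(i,j,p)$ if and only if
\begin{itemize}
\item[(a)] $p$ has the same initial value in $\sigma_i$ and $\sigma_j$,
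\item[(b)] the two traces have the same finite or infinite number of $p$-switches, and
\item[(c)] $t$ executes any two moves paired by the link at the same time.
\end{itemize}
Only (c) depends on $t$.

Let $\Lambda$ be a finite set of links. A \emph{$\Lambda$-trajectory} is one that satisfies all of them, and $\Lambda$ is \emph{alignable} if there is one. Two moves are \emph{$\Lambda$-tied} if they are connected by a chain of moves in which neighbors are paired by links of $\Lambda$. By~(c), every $\Lambda$-trajectory executes tied moves together.

\paragraph{Obstructions.}
An \emph{obstruction} for $\Lambda$ is one of the following:
\begin{description}
\item[(O1)] a link of $\Lambda$ that violates (a);
\item[(O2)] a link of $\Lambda$ that violates (b);
\item[(O3)] distinct indices $i_0,\dots,i_{\ell-1}$ with $\ell\ge2$, and moves $\mu_k\le\nu_k$ of $\sigma_{i_k}$, such that $\mu_0<\nu_0$ and each $\nu_k$ is paired with $\mu_{k+1}$ by a link of $\Lambda$. Subscripts are taken modulo $\ell$.
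\end{description}

\begin{example}
Consider the links $(1,2,a)$, $(2,3,b)$, $(3,1,c)$ and the traces
\[
 \sigma_1=\emptyset\,\{a,c\}^\omega,\qquad \sigma_2=\emptyset\,\{a,b\}^\omega,\qquad \sigma_3=\emptyset\,\{b\}\,\{b,c\}^\omega.
\]
The first two moves of $\sigma_3$ are tied through the first moves of $\sigma_2$ and $\sigma_1$. This is an obstruction (O3) with exactly one strict inequality.
\end{example}

Conditions (O2) and (O3) follow the formulas \emph{missalign} and \emph{block} of~\cite{ahltl}. The latter lists only cycles in which every inequality is strict, so it does not cover the example. We therefore prove the next lemma from scratch. Its second part is the key to the classification.

\begin{lemma}\label{lem:finest}
A set $\Lambda$ of links is alignable if and only if it has no obstruction. In that case, there is a $\Lambda$-trajectory $t_\Lambda$ that executes two moves together only if they are $\Lambda$-tied.
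\end{lemma}

\paragraph{The spectrum.}
For $A\subseteq[m]$, let $\Lambda(A)$ be the set of links of the formulas $\psi_j$ with $j\in A$. We apply the terms above to $A$ through $\Lambda(A)$. Define the \emph{valuation} of a trajectory and the \emph{spectrum} of the tuple by
\[
 \val(t)=\{j: t\text{ satisfies }\psi_j\},\qquad \Spec(\tup)=\{\val(t): t\text{ a trajectory}\}.
\]
Let $\Z=f^{-1}(0)$. Then $\tup$ is a counterexample if and only if it satisfies $\theta$ and $\Spec(\tup)\subseteq\Z$.

\begin{lemma}\label{lem:meet}
$\Spec(\tup)$ is non-empty and closed under binary intersection.
\end{lemma}

\begin{proof}
Trajectories exist, so the spectrum is non-empty. Let $A=\val(t)\cap\val(t')$, which is alignable, and let $t^*=t_{\Lambda(A)}$. Suppose $t^*$ satisfies a link. Then (a) and (b) hold for this link, and the moves it pairs are $\Lambda(A)$-tied. So the $A$-trajectories $t$ and $t'$ satisfy it too. Hence $A\subseteq\val(t^*)\subseteq A$.\qed
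\end{proof}

\paragraph{A local test for implications.}
We say that $B$ \emph{forces} $M$ if every $B$-trajectory is an $M$-trajectory. Although this quantifies over all trajectories, it can be checked along one. A link $(i,j,p)$ \emph{fires} at a given time if both its ends execute a $p$-switch at that time.

\begin{lemma}\label{lem:local}
Let $B\subseteq M$ and let $t$ be any $M$-trajectory. Then $B$ forces $M$ if and only if, at every time of $t$, the ends of each firing link of $\Lambda(M)$ are connected by a path of firing links of $\Lambda(B)$.
\end{lemma}

\subsection{The Counting Construction}

\paragraph{Monitors.}
An obstruction involves at most two moves of each trace, and moves are paired according to their counts. This allows us to detect obstructions without aligning the traces.

The \emph{type} of an obstruction consists of the link for (O1), the link and the end with fewer switches for (O2), and the sequence of indices and links for (O3). Types have polynomial size. A type (O1) is checked on the first letters of the traces.

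For the other types we use \emph{monitors}. A monitor is a nondeterministic finite automaton that reads the moves of one trace and increments counters. It has a state \emph{done}, which it never leaves and from which it performs no increments. An infinite run is accepting if it reaches \emph{done}.
\begin{itemize}
\item For (O2), let the link be $(i,j,p)$, with fewer switches on $\sigma_j$. The monitor of $\sigma_j$ counts $p$-switches, may enter \emph{done} at any move, and blocks on every later $p$-switch. The monitor of $\sigma_i$ guesses a $p$-switch, counts the $p$-switches strictly before it, and enters \emph{done} there. We impose the equation that the two counters are equal.
\item For (O3), let the links be $(i_k,i_{k+1},p_k)$. The monitor of $\sigma_{i_k}$ guesses a $p_{k-1}$-switch $\mu_k$ and a $p_k$-switch $\nu_k\ge\mu_k$, with strict inequality if $k=0$. It counts in $g_k$ the $p_{k-1}$-switches up to and including $\mu_k$, and in $h_k$ the $p_k$-switches up to and including $\nu_k$. It enters \emph{done} at $\nu_k$. We impose the equations $h_k=g_{k+1}$.
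\end{itemize}
By the definition of pairing, an obstruction of the given type exists if and only if the monitors have accepting runs whose final counter values satisfy the equations. One type needs at most $n$ equations and at most one monitor per trace, with at most three states.

\paragraph{Counterexamples without a gap.}
For a family $\W$ of sets, let $\down\W$ be the family of all subsets of its members.

\begin{lemma}\label{lem:convex}
Let $f$ have no gap. Then $\Spec(\tup)\subseteq\Z$ if and only if there is $C\in\Z$ such that
\begin{description}
\item[(C1)] for every link $(i,j,p)\in\Lambda(C)$, the proposition $p$ is constant on $\sigma_i$ and on $\sigma_j$, with the same value; and
\item[(C2)] no subset of $[m]$ outside $\down\Z$ is alignable.
\end{description}
\end{lemma}

\begin{proof}
Let $t_0$ advance one trace at a time. By (a)--(c), it satisfies exactly the links that have the property in (C1), and every trajectory satisfies these links. If $\Spec(\tup)\subseteq\Z$, take $C=\val(t_0)$. Condition (C2) holds because every alignable set is contained in a valuation.

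Conversely, (C1) and (C2) give $C\subseteq\val(t)\subseteq M$ for every $t$ and some $M\in\Z$ depending on $t$. If $f(\val(t))=1$, this would be a gap.\qed
\end{proof}

The algorithm guesses $C$ and an obstruction type for each set in (C2). Once first letters and truth values of monadic formulas are fixed, the traces interact only through the counter equations. The possible counter values of each trace are definable in Presburger arithmetic, also for pushdown systems.

\begin{theorem}\label{thm:count}
If $f$ has no gap, then $\MC(f)$ is decidable for pushdown systems. With state guards, it is in coNP.
\end{theorem}

\subsection{The Guided Product Construction}

\paragraph{Critical sets.}
A \emph{maximal family} is a non-empty intersection-closed $\W\subseteq\Z$ that is not properly contained in another such family. By Lemma~\ref{lem:meet}, a spectrum lies in $\Z$ exactly if it lies in a maximal family.

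Fix a maximal family $\W$. For $A\in\down\W$, let the \emph{closure} $\cl(A)$ be the least member of $\W$ that contains $A$. Call $B\in\down\W\setminus\W$ \emph{critical} if
\[
 B\subseteq M\quad\text{or}\quad B\cap M\in\W\qquad\text{for every }M\in\W.
\]
These are the quasi-closed sets of the theory of closure systems, and the first part of the next lemma is a standard fact about them~\cite{gd86,cm03}.

\begin{lemma}\label{lem:critical}
\begin{enumerate}
\item A set $A\in\down\W$ belongs to $\W$ if and only if $\cl(B)\subseteq A$ for all critical $B\subseteq A$.
\item If $f$ has no double gap, the closures of the critical sets form a chain.
\end{enumerate}
\end{lemma}

\paragraph{Guides.}
A \emph{guide} for $\W$ is the empty set or the closure of a critical set. Because the closures form a chain, one guide covers all critical sets that are alignable.

\begin{lemma}\label{lem:guide}
Let $f$ have no double gap. Then $\Spec(\tup)\subseteq\Z$ if and only if there are a maximal family $\W$ and a guide $T$ for it such that
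\begin{description}
\item[(G1)] $T$ is alignable, and every critical $B$ with $\cl(B)\subseteq T$ forces $\cl(B)$; and
\item[(G2)] no subset of $[m]$ outside $\down\W$ is alignable, and no critical $B$ with $\cl(B)\not\subseteq T$ is alignable.
\end{description}
\end{lemma}

\paragraph{The product.}
The algorithm guesses $\W$ and $T$, and runs $n$ copies of the Kripke structure along a $T$-trajectory. It verifies (G1) step by step with Lemma~\ref{lem:local}. It verifies (G2) with monitors, which are unaffected by the choice of trajectory. The product is exponentially large but has only polynomially many counters, and they are compared only once.

\begin{theorem}\label{thm:product}
If $f$ has no double gap, then $\MC(f)$ is in PSPACE for Kripke structures.
\end{theorem}

\subsection{Decidable Classes of A-HLTL Formulas}\label{sec:classes}

Let $\psi$ be any Boolean combination of state formulas, monadic formulas and phase formulas $\psi_1,\dots,\psi_m$. A truth assignment $\eta$ to the state and monadic formulas is described by a guard $\theta_\eta$ and turns $\psi$ into a skeleton $f_\eta$. Since guards do not depend on the trajectory, $\forall^*\Etr.\psi$ holds exactly if all the formulas $\forall^*\Etr.\,\theta_\eta\rightarrow f_\eta(\psi_1,\dots,\psi_m)$ hold. Both algorithms are uniform in the skeleton, so they can be applied to each of these.

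\begin{corollary}\label{cor:classes}
For such bodies $\psi$, model checking $\forall^*\Etr.\psi$ is decidable
\begin{enumerate}
\item for pushdown systems, if each $f_\eta$ is $g\vee h$ with $g$ monotone and $h$ antimonotone. This includes all admissible bodies and all bodies in which phase formulas occur only positively;
\item for Kripke structures, if each $f_\eta$ is $g\vee h\vee r$, with $g$ and $h$ as before and $r$ a conjunction of Horn clauses;
\item for Kripke structures, if $m\le2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The middle set of a gap has a zero of $f_\eta$ above it and one below it, so $g$ and $h$ vanish on it. This excludes gaps in case~1. In case~2, a double gap would have $r(B_1)=r(B_2)=1$. Models of Horn clauses are closed under intersection, so $f_\eta(B_1\cap B_2)=1$, a contradiction. In case~3, the top of every gap is $\{1,2\}$. A double gap would therefore have $B_1\cap M_2=B_1$, again a contradiction.\qed
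\end{proof}

In particular, the first two properties of Section~\ref{sec:ex} are decidable for pushdown systems. The skeleton $(x_1\vee x_2)\wedge\neg x_3$ shows that the bound in case~3 is optimal. By negation, all results transfer to the prefix $\exists^*\Atr$.

The second decidable fragment of~\cite{ahltl} allows quantifier alternation but compares all traces on the same propositions. There, every Boolean combination is decidable.

\begin{theorem}\label{thm:simple}
Let $\psi$ be a Boolean combination of state, monadic and phase formulas. Suppose that, for one set $P\subseteq\AP$, every phase formula is a conjunction of formulas $\G\bigwedge_{p\in P}(p_{\pi_i}\leftrightarrow p_{\pi_j})$. For such bodies, model checking Kripke structures is decidable with any quantifier prefix and either modality.
\end{theorem}

\section{Undecidability and Lower Bounds}\label{sec:undec}

Our reductions must work for every skeleton that contains a given pattern. The following device controls which arguments of the skeleton can occur. Take phase formulas $\gamma_1,\dots,\gamma_r$, give each $\gamma_k$ a \emph{label} $X_k\subseteq[m]$, and put $\psi_j=\bigwedge\{\gamma_k: j\notin X_k\}$. Then $\psi_j$ holds exactly if $j$ lies in the label of every violated $\gamma_k$. That is,
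\begin{equation}\label{eq:label}
 \val(t)=\bigcap\{X_k: t\text{ violates }\gamma_k\},
\end{equation}
where the empty intersection is $[m]$.

\begin{theorem}\label{thm:double}
If $f$ has a double gap, then $\MC(f)$ is undecidable for Kripke structures, even with state guards and $n=4$.
\end{theorem}

The proof (Appendix~\ref{app:double}) reduces from the infinite Post correspondence problem. One trace lays out dominos and produces an upper word $U^1$ and a lower word $U^2$. A second trace proposes a word $w$. For $k=1,2$, a phase formula $\alpha_k$ aligns the positions of $U^k$ with those of $w$, and under this alignment a phase formula $\beta_k$ holds exactly if $U^k=w$.

The difficulty is that we know only two arguments at which $f$ is true. To reach $B_1$, a trajectory must satisfy $\alpha_1$ and $\beta_2$ together, although they belong to incompatible alignments. We achieve this by routing each comparison through its own relay trace.

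\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item If $f$ has a gap, then $\MC(f)$ with state guards is PSPACE-hard for Kripke structures, and undecidable for pushdown systems even with $n=2$.
\item If $f$ is not constantly $1$, then $\MC(f)$ for Kripke structures is PSPACE-hard, and coNP-hard with state guards.
\end{enumerate}
\end{theorem}

For the first part, a gap lets us express that several systems have no trace in common. The second part uses only the guard. See Appendix~\ref{app:lower}.

\section{Related Work}\label{sec:rel}

The closest work is~\cite{ahltl}. We take from it the logic, phase formulas, the idea that alignment fails through unequal counts or cyclic waiting, and the idea of obtaining undecidability from two competing alignments. Theorem~\ref{thm:simple} also uses its idea of skipping steps that do not change the compared propositions.

Beutner and Finkbeiner reproved decidability for admissible formulas through a strategic logic~\cite{hyperatl}. They later gave a game that is sound for $\forall^*\exists^*$ formulas and complete for several fragments, including admissible formulas and terminating systems~\cite{games}. Their strategy for admissible formulas advances a maximal set of traces, whereas Lemma~\ref{lem:finest} advances a minimal one. Hsu et al.~\cite{bmc} developed bounded model checking for terminating systems. Regaud and Zimmermann~\cite{rz26} showed that model checking the full logic is equivalent to truth in second-order arithmetic. To our knowledge, Boolean combinations of phase formulas have not been classified before.

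Other asynchronous logics obtain decidability by limiting how traces drift apart. Simple stuttering HyperLTL~\cite{bps21} uses one stuttering criterion for all relational subformulas, and the decidable fragments of $H_\mu$~\cite{hmu} bound the distance between traces or the number of context switches. For pushdown systems, model checking is undecidable already for HyperLTL~\cite{pt18}. Gutsfeld et al.~\cite{gmo24} recover decidability for an asynchronous logic by requiring the stack behavior of the compared runs to be aligned. Theorem~\ref{thm:count} needs no such requirement.

Guessing mismatches and verifying their positions with counters is a classical technique for transducers. It was used by Gurari and Ibarra~\cite{gi83} and underlies the pattern logic of Filiot, Mazzocchi and Raskin~\cite{fmr18}. Our monitors adapt it to infinite traces and cyclic obstructions. The proof of Lemma~\ref{lem:finest} uses wait-for graphs, as in deadlock detection.

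\section{Conclusion}\label{sec:concl}

We have classified the Boolean combinations of phase formulas under the prefix $\forall^*\Etr$ with fair trajectories. Model checking is decidable for finite systems exactly if the skeleton has no double gap, and for pushdown systems exactly if it has no gap.

For finite systems, the same decidability boundary holds for every fixed number $n\ge4$ of traces. We do not determine it for two or three traces, where further skeletons may be decidable. Phase formulas nested under other temporal operators are also outside our classification.

\appendix

\section{Full Proofs of the Lower Bounds}

\subsection{Double Gaps: Proof of Theorem~\ref{thm:double}}\label{app:double}

An instance of the infinite Post correspondence problem is a finite list of \emph{dominos} $(u^1,u^2)$ of non-empty words. It is undecidable whether some infinite sequence of dominos has equal concatenations of first and of second components~\cite{ruohonen,finkel}. We encode the letters by distinct binary \emph{blocks} of equal length that start with $1$. This preserves solvability.

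\paragraph{Kripke structure.}
We use propositions $c^1,c^2,d^1,d^2$, all initially false. To \emph{send a bit on channel $k$} means to switch $c^k$ and, if the bit is $1$, to switch $d^k$ in the same move. Propositions keep their values unless stated otherwise. The structure is the disjoint union of four finite components.
\begin{itemize}
\item $\K_u$ repeatedly chooses a domino $(u^1,u^2)$. It sends $u^1$ on channel~1 and then $u^2$ on channel~2, one bit per move.
\item $\K_w$ repeatedly chooses a block. It sends one bit of the block per move, on both channels at once.
\item For $k=1,2$, the relay $\K_k$ switches $d^k$ in every move.
\end{itemize}
Each component is marked by a further proposition of its own. A trace of $\K_u$ sends infinite words $U^1$ and $U^2$ on the two channels, and a trace of $\K_w$ sends an infinite word $w$. Each of these words contains infinitely many $1$s.

\paragraph{Formula.}
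The trace variables are $\pi_u,\pi_w,\pi_1,\pi_2$. The state guard says that each starts in the component with the same subscript. For $k=1,2$, let
\[
 \alpha_k=\G(c^k_{\pi_u}\leftrightarrow c^k_{\pi_w})\wedge\G(d^k_{\pi_u}\leftrightarrow d^k_{\pi_k}),\qquad
 \beta_k=\G(d^k_{\pi_k}\leftrightarrow d^k_{\pi_w}).
\]
Given a double gap, define $\psi_1,\dots,\psi_m$ as for~\eqref{eq:label} with the labels
\[
 \alpha_1\mapsto M_2,\qquad \alpha_2\mapsto M_1,\qquad \beta_1\mapsto B_1,\qquad \beta_2\mapsto B_2.
\]

\paragraph{Correctness.}
Every tuple that satisfies the guard has three properties.
\begin{enumerate}
\item \emph{No trajectory satisfies $\alpha_1\wedge\alpha_2$.} The first move of $\pi_w$ is paired with the first $c^1$-switch and with the first $c^2$-switch of $\pi_u$. These are different moves.

\item \emph{Both $\alpha_1\wedge\beta_2$ and $\alpha_2\wedge\beta_1$ are alignable.} The three links of $\alpha_1\wedge\beta_2$ form the path $\pi_1,\pi_u,\pi_w,\pi_2$. At both ends of each link, its proposition is initially false and switches infinitely often. This excludes (O1) and (O2). On a path, an obstruction (O3) must have $\ell=2$ and use one link twice. That is impossible, because the pairing of a link preserves the order of moves. So Lemma~\ref{lem:finest} applies. The other conjunction is symmetric.

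\item \emph{A trajectory that satisfies $\alpha_k$ satisfies $\beta_k$ if and only if $U^k=w$.} Under $\alpha_k$, the $h$-th bits of $U^k$ and of $w$ are sent at the same time $s_h$. The relay $\pi_k$ switches $d^k$ exactly at the times $s_h$ for which the bit of $U^k$ is $1$. The trace $\pi_w$ switches $d^k$ exactly at the times $s_h$ for which the bit of $w$ is $1$.
\end{enumerate}

Suppose $U^1\neq w$, and take a trajectory that satisfies $\alpha_1\wedge\beta_2$. It violates $\alpha_2$ and $\beta_1$. By~\eqref{eq:label}, its valuation is $M_1\cap B_1=B_1$. Since $f(B_1)=1$, the tuple is not a counterexample. The case $U^2\neq w$ is symmetric.

Now suppose $U^1=U^2=w$, and take any trajectory. If it violates both $\alpha_1$ and $\alpha_2$, its valuation is $X_1\cap X_2$ for some $X_k\in\{B_k,M_k\}$. If it satisfies $\alpha_1$, then it satisfies $\beta_1$ and violates $\alpha_2$, so its valuation is $M_1$ or $M_1\cap B_2$. If it satisfies $\alpha_2$, its valuation is likewise $M_2$ or $B_1\cap M_2$. All these sets are zeros of $f$, so the tuple is a counterexample.

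Since $w$ ranges over all infinite sequences of blocks, a counterexample exists exactly if the instance has a solution.\qed

\subsection{Gaps and Guards: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The common trace problem.}
This problem asks whether given systems $\K_1,\dots,\K_n$ over $\AP$, with $n\ge2$, share a trace. It is PSPACE-hard for Kripke structures and undecidable for two pushdown systems. We recall the standard reductions.

It is PSPACE-hard to decide whether a deterministic Turing machine, confined to $n$ cells with given initial contents, runs forever. Let $\K_i$ simulate the machine while storing only the control state, the head position and the content of cell~$i$. When the head is on another cell, $\K_i$ guesses the scanned symbol. The initial label is empty, and every later label names the machine transition just taken. On halting, $\K_i$ enters a sink whose label no other system uses. Along a common trace, every scanned symbol is checked by the system that owns the cell. So a common trace exists exactly if the machine runs forever.

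For pushdown systems, do the same with a deterministic two-counter machine, whose halting problem is undecidable~\cite{minsky}. Here $\K_i$ keeps counter $i$ on its stack and guesses the outcomes of tests on the other counter.

\paragraph{Part 1.}
Let $C\subset B\subset M$ be a gap. Form the disjoint union of the $\K_i$. Add a fresh proposition $e^i$ that marks the states of $\K_i$, and a fresh proposition $c$ that is initially false and switches in every move. Take the guard $\bigwedge_i e^i_{\pi_i}$ and the formulas
\begin{align*}
 \gamma_1&=\textstyle\bigwedge_{i<n}\G(c_{\pi_i}\leftrightarrow c_{\pi_{i+1}}) &&\text{with label }C,\\
 \gamma_2&=\textstyle\bigwedge_{i<n}\bigwedge_{p\in\AP}\G(p_{\pi_i}\leftrightarrow p_{\pi_{i+1}}) &&\text{with label }B,\\
 \gamma_3&=\G(e^1_{\pi_1}\leftrightarrow e^1_{\pi_2}) &&\text{with label }M,
\end{align*}
where $\AP$ is the original set of propositions.

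Under the guard, $\gamma_3$ always fails. The only trajectory that satisfies $\gamma_1$ advances all traces at every step. By~\eqref{eq:label}, its valuation is $M$ if the traces agree on $\AP$, and $B$ otherwise. Every other trajectory has valuation $C$. So a counterexample exists exactly if the systems share a trace. The claim follows, since PSPACE is closed under complement.

\paragraph{Part 2.}
Choose $A$ with $f(A)=0$. Given a Kripke structure $\K'$ and a guard $\theta'$, take two copies of $\K'$ and mark one with a fresh proposition $e$. Use the guard $e_{\pi_1}\wedge\neg e_{\pi_2}\wedge\theta'$ and the single link $(1,2,e)$ with label $A$. Under the guard, every valuation is $A$. So a counterexample exists exactly if some tuple of traces of $\K'$ satisfies $\theta'$.

Let $\K'$ consist of two initial states with self-loops, exactly one labeled $p$. For state formulas over $p_{\pi_1},\dots,p_{\pi_n}$, the question is then propositional satisfiability. For arbitrary $\K'$ and next-free LTL formulas over $\pi_1$, it is PSPACE-hard~\cite{sc85}.\qed

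\section{Full Proofs of the Upper Bounds}

\subsection{The Finest Trajectory}

\begin{proof}[of Lemma~\ref{lem:finest}]
Obstructions (O1) and (O2) contradict (a) and (b). Given (O3), the execution times $\tau$ in a $\Lambda$-trajectory would satisfy
\[
 \tau(\mu_0)<\tau(\nu_0)=\tau(\mu_1)\le\dots\le\tau(\nu_{\ell-1})=\tau(\mu_0),
\]
which is impossible.

Now assume there is no obstruction. We construct $t_\Lambda$ step by step with the following invariant: two moves paired by a link of $\Lambda$ have been executed at the same time, or neither has been executed.

\emph{The wait-for graph.} Let $\nxt(i)$ be the first unexecuted move of $\sigma_i$. We define a directed multigraph on $[n]$. Whenever a link of $\Lambda$ pairs $\nxt(i)$ with a move $\nu$ of $\sigma_j$, draw an arc from $i$ to $j$. By the invariant, $\nu\ge\nxt(j)$. Call the arc \emph{tight} if $\nu=\nxt(j)$.

Every arc inside a strongly connected component is tight. To see this, extend the arc to a simple cycle. Its length is at least two, since links have distinct ends. At each vertex $j$ of the cycle, the incoming arc determines a move $\nu\ge\nxt(j)$ that is paired with the next move of the predecessor of $j$. If the given arc were not tight, we would obtain (O3) by listing these pairs $\nxt(j)\le\nu$ against the direction of the cycle, starting at the head of that arc.

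\emph{One step.} At time $s$, choose a strongly connected component $I$ that is reachable from vertex $(s\bmod n)+1$ and that no arc leaves. Put $t_\Lambda(s)=I$. All arcs that start in $I$ end in $I$ and are tight, so the invariant is preserved. Since $I$ is connected by tight arcs, the moves executed in this step are tied to each other.

\emph{Fairness.} Let $J$ be the set of indices that advance only finitely often, and consider the times after all of them have stopped. Suppose $i\in J$ has an arc to $j$. The move $\nxt(i)$ is never executed, so by the invariant neither is its partner in $\sigma_j$. Hence $j\in J$. If $J$ were non-empty, then at one of these times we would choose a component reachable from a vertex of $J$. This component lies in $J$ and advances, a contradiction.

Thus $t_\Lambda$ is a trajectory. Every link of $\Lambda$ satisfies (a) and (b) by assumption, and (c) by the invariant.\qed
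\end{proof}

\begin{proof}[of Lemma~\ref{lem:local}]
Since $t$ satisfies every link of $\Lambda(M)$, such a link fires exactly when its ends execute two moves that it pairs. This applies in particular to the links of $\Lambda(B)$.

Suppose the condition on paths holds. Two moves paired by a link of $\Lambda(M)$ are executed by $t$ at the same time, and the path of firing links shows that they are $\Lambda(B)$-tied. So every $B$-trajectory satisfies (c) for this link. Conditions (a) and (b) hold because $t$ satisfies the link. Hence $B$ forces $M$.

Conversely, suppose $B$ forces $M$, and let a link of $\Lambda(M)$ fire at time $s$ in $t$. The trajectory $t_{\Lambda(B)}$ satisfies this link, so it also executes the two moves together. By Lemma~\ref{lem:finest}, they are connected by a chain of moves paired by links of $\Lambda(B)$. The $B$-trajectory $t$ executes the whole chain at time $s$, so all these links fire at time $s$.\qed
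\end{proof}

\subsection{The Counting Construction}

We use the following known results.
\begin{itemize}
\item Every LTL formula has an equivalent B\"uchi automaton whose states have polynomial size and whose transitions can be checked in polynomial time~\cite{vw94}.
\item In a pushdown system with a B\"uchi condition, the configurations that have an accepting run form a regular set. An automaton for this set is computable in polynomial time~\cite{bem97}.
\item The Parikh image (the set of letter-count vectors) of the language of a pushdown automaton is defined by an existential Presburger formula computable in polynomial time~\cite{vss05,hl12}. Satisfiability of such formulas is in NP, by the bound on integer solutions in~\cite{pap81}.
\end{itemize}

\begin{proof}[of Theorem~\ref{thm:count}]
We search for a counterexample using Lemmas~\ref{lem:finest} and~\ref{lem:convex}. Guess an initial configuration for each trace, truth values for the monadic formulas, a set $C\in\Z$, and an obstruction type for each of the at most $2^m$ sets outside $\down\Z$. Check that these guesses make $\theta$ true, that the links of $\Lambda(C)$ satisfy (a), and that the guessed types (O1) occur.

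For each $i$, let $\mathcal B_i$ be a B\"uchi automaton for the traces on which the monadic formulas of $\pi_i$ have the guessed values. Let $\K_i$ be the product of the system, started in the guessed configuration, with $\mathcal B_i$ and with all monitors of $\sigma_i$. Delete the rules that switch a proposition required by (C1) to be constant on $\sigma_i$. A control state is accepting if $\mathcal B_i$ is in an accepting state and all monitors are done. A counterexample matching the guesses exists exactly if the systems $\K_i$ have accepting runs whose final counter values satisfy all equations.

Let $R_i$ be the regular set of configurations of $\K_i$ in which all monitors are done and from which an accepting run starts. Counters do not change once the monitors are done. So the counter vectors of accepting runs are exactly those of finite initial runs that end in $R_i$. A pushdown automaton can simulate such a finite run, reading the name of a counter for each increment, and then check membership in $R_i$ by popping its stack. Its Parikh image is the desired set of vectors. Let $\Phi_i$ be an existential Presburger formula for this set.

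It remains to test whether $\Phi_1\wedge\dots\wedge\Phi_n$ is satisfiable together with the equations. There are finitely many guesses, so the problem is decidable.

With a state guard, $\mathcal B_i$ has one state. The monitors multiply the size of the system by a factor that depends only on $m$. The guesses and the final formula therefore have polynomial size, and the existence of a counterexample is in NP.\qed
\end{proof}

\subsection{The Guided Product Construction}

\begin{proof}[of Lemma~\ref{lem:critical}]
(1) If $A\in\W$ and $B\subseteq A$, then $\cl(B)\subseteq A$ by definition. Now let $A\in\down\W\setminus\W$. Choose an inclusion-minimal $M\in\W$ with $A\cap M\notin\W$. One exists, because $\cl(A)$ has this property. Put $B=A\cap M$.

From $B\subseteq\cl(B)\subseteq M$ we get $A\cap\cl(B)=B$, so $\cl(B)=M$ by minimality. Moreover $M\not\subseteq A$, since otherwise $B=M\in\W$. If $M'\in\W$ does not contain $B$, then $M\cap M'$ is a member of $\W$ strictly below $M$. By minimality, $B\cap M'=A\cap(M\cap M')\in\W$. Hence $B$ is a critical subset of $A$ with $\cl(B)\not\subseteq A$.

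(2) If $B$ is critical, then $\W\cup\{B\}$ is closed under intersection. Since $\W$ is maximal, $f(B)=1$.

Suppose critical sets $B_1,B_2$ have incomparable closures $M_1,M_2$. Then $B_1\not\subseteq M_2$ and $B_2\not\subseteq M_1$. By criticality, $B_1\cap M_2$ and $M_1\cap B_2$ belong to $\W$. So does their intersection $B_1\cap B_2$, and so do $M_1$, $M_2$ and $M_1\cap M_2$. As $\W\subseteq\Z$, we have found a double gap.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:guide}]
Assume (G1) and (G2), and let $A\in\Spec(\tup)$. By (G2), $A\in\down\W$. Every critical $B\subseteq A$ is alignable, so $\cl(B)\subseteq T$ by (G2). By (G1), $B$ forces $\cl(B)$, so $\cl(B)\subseteq A$. Lemma~\ref{lem:critical}(1) gives $A\in\W\subseteq\Z$.

Conversely, let $\Spec(\tup)\subseteq\Z$. By Lemma~\ref{lem:meet}, the spectrum lies in a maximal family $\W$. Then every alignable set lies in $\down\W$. Every critical $B$ forces $\cl(B)$, because a valuation that contains $B$ is a member of $\W$.

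If no critical set is alignable, take $T=\emptyset$. Otherwise, by Lemma~\ref{lem:critical}(2), there is an alignable critical set $B^*$ whose closure contains the closures of all alignable critical sets. Take $T=\cl(B^*)$, which is alignable because $B^*$ forces it. In both cases (G1) and (G2) hold.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:product}]
It suffices to detect counterexamples in nondeterministic polynomial space. Guess $\W$, $T$, an obstruction type for each set in (G2), truth values for the monadic formulas, and an initial state for each trace. Check that the guesses make $\theta$ true, that the links of $\Lambda(T)$ satisfy (a), and that the guessed types (O1) occur. Define $\mathcal B_i$ as in the proof of Theorem~\ref{thm:count}.

\emph{The graph.} A vertex holds, for every $i$, a state of the Kripke structure, a state of $\mathcal B_i$, and the states of the monitors of $\sigma_i$. An edge advances these components by one move for all $i$ in some non-empty set, subject to two conditions:
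\begin{itemize}
\item for each link $(i,j,p)\in\Lambda(T)$, both ends or neither execute a $p$-switch;
\item for each critical $B$ with $\cl(B)\subseteq T$, the step passes the test of Lemma~\ref{lem:local} for $B$ and $M=\cl(B)$.
\end{itemize}
Let $k\le n2^m$ be the number of counter equations. The \emph{weight} of an edge is the vector in $\{-1,0,1\}^k$ that records how the difference between the two sides of each equation changes. Vertices have polynomial size, so their number $N$ is at most exponential. Edges can be guessed and checked in polynomial time.

Call an infinite path \emph{good} if all monitors reach \emph{done} and every $i$ infinitely often makes a move that takes $\mathcal B_i$ to an accepting state. A good initial path describes a tuple with the guessed monadic values together with a fair $T$-trajectory. By Lemma~\ref{lem:local}, the tests along such a trajectory succeed exactly if (G1) holds. By Lemma~\ref{lem:finest}, (G2) holds exactly if, for some choice of types, the checks for (O1) succeed and the monitors can accept with total weight zero.

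Hence, by Lemma~\ref{lem:guide}, a counterexample exists if and only if some guess admits a finite initial path of weight zero to a vertex $v$ in which all monitors are done and from which a good path starts. The condition on $v$ is a generalized B\"uchi non-emptiness test, which takes polynomial space. It remains to bound the length of the finite path.

\emph{Short paths.} We use the following bound~\cite{pap81}. If a system of $k$ linear equations in $r$ unknowns, with integer coefficients and constants of absolute value at most $a$, has a solution in $\mathbb N^r$, then it has one with entries at most $r(ka)^{2k+1}$.

Split a path of weight zero at the first visits of its vertices into at most $N$ segments. Reduce each segment to a simple path by removing simple cycles. The remaining path has length at most $N^2$, has the same endpoints, and visits the same vertices. The removed cycles have weights in $[-N,N]^k$, so they have $r\le(2N+1)^k$ distinct weights. The multiplicities of these weights solve $k$ equations stating that the cycles cancel the weight of the remaining path. Here we can take $a=N^2$.

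Choose a small solution and reinsert that many copies of one removed cycle of each weight. This is possible because the remaining path visits all their vertices. We obtain a path of weight zero and length at most
\[
 N^2+Nr^2(kN^2)^{2k+1}.
\]
This number has polynomially many bits. So the path can be guessed edge by edge, keeping its length and weight in binary.\qed
\end{proof}

\subsection{Quantifier Alternation}

\begin{proof}[of Theorem~\ref{thm:simple}]
Call a move a \emph{change} if it switches a proposition in $P$. Obtain $\red(\sigma)$ by projecting $\sigma$ to $P$ and shortening every finite maximal block of equal letters to one letter. For a trajectory $t$, write $i\sim_t j$ if $\pi_i$ and $\pi_j$ agree on $P$ at all times. This equivalence relation determines $\val(t)$.

We claim that an equivalence relation $\approx$ on $[n]$ equals $\sim_t$ for some $t$ if and only if
\begin{itemize}
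\item[(i)] $i\approx j$ implies $\red(\sigma_i)=\red(\sigma_j)$, and
\item[(ii)] $i\approx j$ whenever $\red(\sigma_i)$ and $\red(\sigma_j)$ are the same constant word.
\end{itemize}
Condition (i) is necessary because fair stuttering preserves $\red$, and (ii) because such traces agree under every trajectory.

For the converse, serve the classes of $\approx$ in cyclic order. When a class is served, advance those members whose next move is not a change. If there are none, advance the whole class. By (i), the members of a class always agree on $P$. If one member waits at its $h$-th change, the others also have an $h$-th change and reach it eventually, so the trajectory is fair. Members of different classes never advance together. They could therefore agree at all times only if they had the same constant projection, which (ii) excludes. This proves the claim.

Let the \emph{kind} of a trace $\sigma$ consist of its first letter, the truth values of all monadic formulas on it, and whether $\red(\sigma)$ is constant. By the claim, the truth of $\Etr.\psi$ and of $\Atr.\psi$ can be computed from the kinds of the traces and the equalities among the words $\red(\sigma_i)$.

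For each kind $\kappa$, let $R_\kappa$ be the set of words $\red(\sigma)$ for system traces $\sigma$ of kind $\kappa$. This set is effectively $\omega$-regular, since $\red$ is computed by a B\"uchi transducer. The transducer drops repeated letters, and either verifies that there are infinitely many changes or guesses the start of the final infinite block and copies it.

Replace each trace quantifier by a finite conjunction or disjunction over the kinds $\kappa$, followed by the same quantifier over $R_\kappa$. The result is a first-order sentence about infinite words with equality and unary $\omega$-regular predicates. It is decidable because B\"uchi automata are effectively closed under Boolean operations and projection.\qed
\end{proof}

\end{document}
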